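# The Price of Checking Constraint Predictions: Near-Optimal Dimension-Free Violation under First-Order Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial Lipschitz constraints and untrusted constraint predictions. The learner sees each prediction in full, but accesses the true constraint through $k$ first-order oracle calls per round. Its regret must remain small even when the predictions are wrong.

We determine the optimal dimension-free cumulative constraint violation (CCV), up to logarithmic factors, in terms of $k$, the horizon $T$ and the cumulative sup-norm prediction error $\eta_T$. On the Euclidean ball it is

$$\tilde\Theta\Big(1+\min\big\{\sqrt T,\ \eta_T+(\eta_TT/k)^{1/3}\big\}\Big)$$

for randomized learners, and $\tilde\Theta(1+\min\{\sqrt T,\ \eta_T+\sqrt{T/k}\})$ for deterministic learners. With exact predictions and one call per round, randomization therefore lowers the CCV from $\sqrt T$ to polylogarithmic.

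Our algorithms do not know $\eta_T$. With high probability their regret is $O(\sqrt T)$ whatever the predictions, and $O(\log T)$ if the costs are strongly convex and $k\ge2$. We count oracle calls, and claim computational efficiency only for polyhedral predictions. The lower bounds hold in high dimension. They exclude an unconditional $O(\log T+\eta_T)$ guarantee for no-regret learners with a bounded number of calls per round.

## 1 Introduction

Many controllers have a detailed model of their next constraint and only local measurements of the real one. A grid operator can inspect a forecast at every dispatch level, but measures margins and sensitivities at a few operating points. A scheduler is in the same position with a model of capacity. An optimistic model causes violations, which the learner notices. A pessimistic model can keep the learner away from a good action without producing any warning. A learner that wants low regret must therefore check its predictions.

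Constrained online convex optimization provides a setting in which to price this checking. Following work on fixed long-term constraints (Mahdavi et al., 2012) and adversarial ones (Guo et al., 2022), Sinha & Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV from first-order feedback. These rates are nearly optimal in high dimension. Lekeufack & Jordan (2024) improved them using smooth predictions with accurate gradients.

The LA-COCO paper (Anonymous, n.d.) considers nonsmooth predictions that are accurate in *value*, with cumulative error $\eta_T$. For strongly convex costs, its prediction-based policy has CCV $O(\log T+\eta_T)$ on a "prediction compensation event" $\mathcal E$, which is determined only after the run. Its unconditional bounds do not improve on $\sqrt T$. That paper asks whether $\mathcal E$ can be guaranteed under stochastic adversaries, and whether predictions can help with general convex costs. Underlying both questions is a more basic one: how much can value predictions reduce the CCV unconditionally?

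**Table 1:** CCV bounds. SC denotes strongly convex costs, and $E_\nabla$ is the cumulative squared gradient error. The last two rows are dimension-free minimax rates on the ball.

| | Access to the true constraint | CCV | Condition |
|---|---|---|---|
| Sinha & Vaze (2024) | first-order | $O(\sqrt T\log T)$ | no predictions |
| Sarkar & Sinha (2026) | full | $O_d(\log T)$ | SC, fixed dimension, no predictions |
| Lekeufack & Jordan (2024) | first-order | $\tilde O(1+\sqrt{E_\nabla})$ | smooth prediction of $g_t^+$ |
| LA-COCO, sub-policy B | first-order | $O(\log T+\eta_T)$ | SC, event $\mathcal E$ |
| This paper, deterministic | $k$ calls | $\tilde\Theta(1+\min\{\sqrt T,\eta_T+\sqrt{T/k}\})$ | convex costs |
| This paper, randomized | $k$ calls | $\tilde\Theta(1+\min\{\sqrt T,\eta_T+(\eta_TT/k)^{1/3}\})$ | convex costs |

We answer this question for every budget of first-order calls. The contributions are the following.

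- **A randomized spot check.** Uniformly close convex functions can have very different subgradients. We show how to move a distance at most $\gamma$ to a random point where a value error $\varepsilon$ forces a squared subgradient error of at most $4\varepsilon/\gamma$, in every dimension (Lemma 1). The displacement costs about $\gamma T$, and the subgradient errors cost about $\sqrt{\eta_T/(\gamma k)}$. Balancing the two gives the cube root.
- **Unconditional algorithms.** We attain the rates in Table 1 for general convex costs, with no posterior event and no knowledge of $\eta_T$ (Theorems 1 and 2). Feedback at the played point alone suffices for the $k=1$ rate.
- **Lower bounds that match up to logarithms.** In high dimension, every polynomial term is necessary, even for one fixed strongly convex cost and a regret allowance of $T/16$ (Theorem 3). As a consequence, $\mathcal E$ can fail on a constant sequence with exact predictions (Corollary 2).

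Section 2 gives the model, Section 3 the algorithms and Section 4 the results. Section 5 closes with open questions. Appendix A contains the proofs, and Appendix B discusses earlier work. The paper is theoretical and reports no experiments.

## 2 Problem Setup

The horizon $T\ge4$ and the number of calls $k\ge1$ are known. Round $t$ has three steps.

1. Knowing all earlier rounds, the adversary chooses a cost $f_t$, a constraint $g_t$ and a prediction $\hat g_t$. It also fixes a subgradient of $g_t$ at each point of the action set $\mathcal X$.
2. The learner receives the whole function $\hat g_t$ and plays $x_t\in\mathcal X$.
3. The learner receives a subgradient $\nabla f_t(x_t)$ and makes up to $k$ sequential oracle calls in $\mathcal X$, the first at $x_t$. Each call returns the value and the chosen subgradient of $g_t$.

The case $k=1$ is ordinary first-order feedback. The adversary does not foresee the learner's coins. For $k\ge2$, our action $x_t$ is determined by the past and $\hat g_t$, so the adversary may also see it before choosing $f_t$ and $g_t$.

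Let $\mathcal X^\star=\{x\in\mathcal X:g_t(x)\le0\text{ for all }t\}$. For $u\in\mathcal X^\star$, define

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^Tg_t(x_t)^+ .$$

The prediction errors are $\varepsilon_t=\sup_{\mathcal X}|g_t-\hat g_t|$ and $\eta_T=\sum_t\varepsilon_t$. The learner is never told their values.

**Assumption 1 (Regularity).** *The functions $f_t,g_t,\hat g_t$ are convex and $1$-Lipschitz. All returned subgradients have norm at most $1$.*

**Assumption 2 (Feasibility).** *$\mathcal X^\star\neq\emptyset$ on every run.*

**Assumption 3 (Geometry).** *$\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\rho\mathbb B\subseteq\mathcal X\subseteq\mathbb B$ for a known $\rho>0$, where $\mathbb B$ is the Euclidean unit ball.*

The first two are the assumptions of LA-COCO after rescaling. The inner ball is an additional requirement. It leaves room to perturb a point, as in bandit convex optimization (Flaxman et al., 2005).

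Constants in $O(\cdot)$ are absolute, except that they may depend on $\alpha$ in statements about $\alpha$-strongly convex costs. A tilde hides powers of $\log T$.

**Preprocessing.** Put

$$h_t=g_t^+,\qquad \hat h_t=\hat g_t^+-\min_{\mathcal X}\hat g_t^+ .$$

Both functions are convex, $1$-Lipschitz and $[0,2]$-valued. A call to $g_t$ gives a call to $h_t$, with subgradient $0$ wherever $g_t\le0$. The subtracted minimum lies in $[0,\varepsilon_t]$, because $h_t$ has a zero. Hence, for $x,x'\in\mathcal X$,

$$-\varepsilon_t\le(h_t-\hat h_t)(x)\le2\varepsilon_t,\qquad (h_t-\hat h_t)(x')-(h_t-\hat h_t)(x)\le2\varepsilon_t. \tag{1}$$

We represent the prediction as

$$\hat h_t(x)=\max_{(a,\beta)\in\mathcal A_t}\{\langle a,x\rangle+\beta\},\qquad \mathcal A_t\text{ compact},\quad\|a\|\le1. \tag{2}$$

One can always take all affine minorants of $\hat h_t$ on $\mathcal X$ with $\|a\|\le1$ and $\beta\ge-1$. Formula (2) also extends $\hat h_t$ to $\mathbb R^d$.

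## 3 Algorithm

### 3.1 The spot check

A check in round $t$ has parameters $\theta\in(0,1/2]$ and $m>0$. Write $\gamma=\rho\theta$ and $\mathcal Z=(1-\theta)\mathcal X$. Then $z+\gamma v\in\mathcal X$ whenever $z\in\mathcal Z$ and $\|v\|\le1$. Define

$$F(z)=\max_{(a,\beta)\in\mathcal A_t}\Big\{\langle a,z\rangle+\beta+\frac\gamma2\|a\|^2\Big\}.$$

A slope $a$ is *active* at $z$ if it belongs to a maximizing pair. The subdifferential $\partial F(z)$ is the convex hull of the active slopes.

**Check$(y,p)$**, for $y\in\mathcal Z$ and $\|p\|\le1$:

1. Compute $z=\arg\min_{z'\in\mathcal Z}\{F(z')-\langle p,z'\rangle+\frac m2\|z'-y\|^2\}$. Choose $\bar a\in\partial F(z)$ satisfying the optimality condition
$$\langle\bar a-p+m(z-y),\,w-z\rangle\ge0\quad\text{for all }w\in\mathcal Z. \tag{3}$$
2. Write $\bar a$ as a finite convex combination of active slopes, and draw $a$ with these probabilities.
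3. Call the oracle at $q=z+\gamma a$, obtaining $h_t(q)$ and a subgradient $s$ of $h_t$.
4. Record $e=s-a$ and $\Delta=(\hat h_t(q)-h_t(q))^+$. Return $y^+=\Pi_{\mathcal Z}(z-e/m)$.

### 3.2 Budgets and fallback

Each round contains $r=\max\{k-1,1\}$ checks. Let $L=4\ln T$. Time is divided into epochs, each with a budget $B$, starting from $B_0=\max\{2,L/r\}$. Within an epoch we use

$$n=rB\ge L,\qquad\theta=B/T,$$

and give each check the score

$$S=\frac\Delta n+\frac{L\|e\|^2}{n^2}.$$

The first round in which the epoch's total score exceeds $1$ is its *alarm round*. After that round, $B$ doubles and a new epoch begins.

If, before some round, $B>\sqrt T$ or the CCV so far exceeds $\sqrt T\ln T$, the learner switches permanently to a fresh copy of the following method.

**Fallback (Sinha & Vaze, 2024).** *A deterministic learner with one call per round achieves regret $O(\sqrt T)$ and CCV $O(\sqrt T\log T)$ over any horizon of at most $T$ rounds. For $\alpha$-strongly convex costs, a version achieves regret $O(\log T)$ and CCV $O(\sqrt{T\log T})$.*

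Let $\tau$ be the number of rounds before the switch, with $\tau=T$ if it never happens. These rounds contain $J\le\log_2\sqrt T\le L$ epochs and satisfy $\theta\le T^{-1/2}$.

### 3.3 Two or more calls per round

The learner has two parts. A *player* uses the costs and predictions. An *auditor* verifies that the linearized predictions used by the player are small, in total, at every feasible point.

Let $A_t=\sqrt t$ for convex costs and $A_t=\alpha t$ for $\alpha$-strongly convex costs.

**Algorithm 1.** At the start of each epoch, set $Q=0$, $y=0$ and $m=n$. In round $t$:

1. Set $\lambda_t=e^{Q/(100B)}/(100B)$.
2. If $t=1$, choose $x_1\in\arg\min_{\mathcal X}\hat h_1$ and $p_1=0$. Otherwise choose
$$x_t=\arg\min_{x\in\mathcal X}\Big\{\langle\nabla f_{t-1}(x_{t-1}),x\rangle+\lambda_t\hat h_t(x)+\frac{A_{t-1}}2\|x-x_{t-1}\|^2\Big\}. \tag{4}$$
Let $p_t\in\partial\hat h_t(x_t)$, with $\|p_t\|\le1$, satisfy the optimality condition of (4).
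3. Play $x_t$, observe its violation, and add $\hat h_t(x_t)$ to $Q$.
4. Repeat $y\leftarrow\mathrm{Check}(y,p_t)$ a total of $r$ times. Then apply the rules of Section 3.2.

The linearized prediction is $\ell_t(x)=\hat h_t(x_t)+\langle p_t,x-x_t\rangle$. It satisfies $\ell_t\le\hat h_t$.

### 3.4 One call per round

When $k=1$, the checked point must also be the played point.

**Algorithm 2.** Start with $y_1=0$ and $A_1=\sqrt T$. In round $t$, use $m_t=LB$.

1. Run $\mathrm{Check}(y_t,0)$, playing its query point as $x_t$. Denote its other quantities by $z_t,e_t,y_t^+$.
2. Set
$$y_{t+1}=\Pi_{\mathcal Z}\big(y_t^+-\nabla f_t(x_t)/A_t\big),\qquad A_{t+1}=A_t\exp\big(\hat h_t(z_t)/(100m_t)\big).$$
3. Apply the rules of Section 3.2. If a new epoch is played with parameter $\theta'$, multiply $y_{t+1}$ by $(1-\theta')/(1-\theta)$.

### 3.5 Computational complexity

Suppose $\hat g_t$ is given as a finite maximum of affine functions with slopes of norm at most $1$. Then $\mathcal A_t$ can consist of these pieces and the zero piece, all shifted by the same constant. Every step is a convex program, and the sampling probabilities are its Lagrange multipliers. For general predictions, evaluating $F$ is a nonconcave maximization, and we make no claim about running time.

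## 4 Theoretical Results

Assumptions 1–3 hold throughout. Appendix A proves the statements in the order in which they appear.

### 4.1 Supporting lemmas

The first lemma converts accuracy in value into accuracy in slope.

**Lemma 1 (Subgradient stability).** *Every possible outcome of a check in round $t$ satisfies*

$$\hat h_t(z)\le\hat h_t(q),\qquad\Delta\le\min\{2,\varepsilon_t\},\qquad\|e\|^2\le\min\{4,\,4\varepsilon_t/\gamma\}.$$

In the next lemma, $\mathbb E$ averages only over the draw of $a$.

**Lemma 2 (One-check inequality).** *For every $u\in\mathcal X$ with $h_t(u)=0$, and $w=(1-\theta)u$,*

$$\hat h_t(z)-\langle p,z-w\rangle\le\frac m2\big(\|y-w\|^2-\|y^+-w\|^2\big)+\zeta(w),$$

*where*

$$\zeta(w)=\frac{\|e\|^2}{2m}+\langle\mathbb Ee-e,\,z-w\rangle+\mathbb E\Delta+2\theta .$$

**Lemma 3 (Budget bound).** *Every budget that is set is at most*

$$B^\star=\max\Big\{B_0,\ 4\eta_T,\ 4\big(L\eta_TT/(\rho r)\big)^{1/3}\Big\}.$$

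**Lemma 4 (Concentration).** *For either algorithm, the following holds with probability at least $1-T^{-2}$. In each epoch, every interval $I$ of checks that avoids the alarm round satisfies $\sum_{i\in I}\zeta_i(w)\le46n$ for all $w\in\mathbb B$.*

**Lemma 5 (Certificate).** *On the event of Lemma 4, Algorithm 1 satisfies*

$$\sum_{t\in I}\ell_t(u)\le50B \tag{5}$$

*for every $u\in\mathcal X^\star$ and every interval $I$ of rounds in an epoch with budget $B$.*

The certificate does not require accurate predictions. Accuracy only determines how large $B$ becomes.

**Lemma 6 (Regret decomposition).** *Suppose (5) holds. Let $B_j$ and $Q_j$ be the budget and the final value of $Q$ in epoch $j$. For every $u\in\mathcal X^\star$,*

$$\mathrm{Regret}_\tau(u)+\frac14\sum_{j=1}^Je^{Q_j/(100B_j)}\le R_T+J,$$

*where $R_T=3\sqrt T$ for convex costs and $R_T=\ln(eT)/(2\alpha)$ for $\alpha$-strongly convex costs.*

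### 4.2 Theorem 1: Randomized learners

**Theorem 1.** *Let*

$$U=\log T+\eta_T+\Big(\frac{\eta_TT\log T}{\rho k}\Big)^{1/3}.$$

*With probability at least $1-T^{-2}$, the following bounds hold for all $u\in\mathcal X^\star$ simultaneously.*

*(i) For $k\ge2$, Algorithm 1 has*

$$\mathrm{Regret}_T(u)=O(\sqrt T),\qquad\mathrm{CCV}_T=O\big(\min\{\sqrt T,U\}\log T\big).$$

*For $\alpha$-strongly convex costs and $A_t=\alpha t$, the regret is $O(\log T)$ with the same CCV bound.*

*(ii) For $k=1$, Algorithm 2 has*

$$\mathrm{Regret}_T(u)=O(\sqrt T),\qquad\mathrm{CCV}_T=O\big(\min\{\sqrt T,U\log T\}\log T\big).$$

### 4.3 Theorem 2: Deterministic learners

**Theorem 2.** *For every $k\ge1$, a deterministic learner that does not know $\eta_T$ achieves regret $O(\sqrt T)$ and*

$$\mathrm{CCV}_T=O\Big(\min\big\{\sqrt T,\ 1+\eta_T+\sqrt{T/k}\big\}\log T\Big).$$

*For $\alpha$-strongly convex costs, regret $O(\log T)$ is achievable with the same CCV bound.*

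### 4.4 Theorem 3: Lower bounds

Let $\mathcal X=\mathbb B$ and $b=(1,0,\dots,0)$. Use the cost $f(x)=\frac14\|x-b\|^2$ in every round. It is $1$-Lipschitz and $\frac12$-strongly convex. An instance is *constant* if its constraint and prediction do not change with time.

**Definition 1.** *A learner is **tolerant** if $\mathbb E\max_{u\in\mathcal X^\star}\mathrm{Regret}_T(u)\le T/16$ on every constant instance with this cost and $\eta_T\le\sqrt T$.*

This is much weaker than having sublinear regret for all predictions. The learners of Theorems 1 and 2 are tolerant for large $T$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $T$, $k$ and $\eta\ge0$, in every sufficiently large dimension, each tolerant learner faces an oblivious instance with $\eta_T\le\eta$ on which*

$$\mathbb E\,\mathrm{CCV}_T\ge c\min\big\{\sqrt T,\ \eta+(\eta T/k)^{1/3}\big\}.$$

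*If the learner is deterministic, there is such an instance with*

$$\mathrm{CCV}_T\ge c\min\big\{\sqrt T,\ \eta+\sqrt{T/k}\big\}.$$

*For $\eta\le\sqrt{T/k}$, the instances can be taken constant. Dimension $256kT+1$ suffices for the second bound. For the first, with $\eta>0$, a dimension polynomial in $T$, $k$ and $1/\eta$ suffices.*

Theorems 1–3 give the rates in Table 1, where $\tilde\Theta(1+\cdot)$ allows additive as well as multiplicative logarithmic gaps.

### 4.5 Corollaries

**Corollary 1 (Calls needed for linear dependence on the error).** *Let $\mathcal X=\mathbb B$ and $1\le\eta\le\sqrt T$. With $k\ge T/\eta^2$ calls, one can achieve regret $O(\sqrt T)$ on all instances and CCV $O(\eta\log T)$ whenever $\eta_T\le\eta$.*

*Conversely, suppose that in every dimension a tolerant learner guarantees expected CCV at most $C\eta<c\sqrt T$ whenever $\eta_T\le\eta$. Then $k\ge(c/C)^3T/\eta^2$. In particular, tolerant learners with bounded $k$ cannot have a dimension-free $O(\log T+\eta_T)$ CCV guarantee.*

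**Corollary 2 (Failure of prediction compensation).** *For all large $T$, there is a constant instance in dimension $256T+1$, with exact predictions and strongly convex cost, on which sub-policy B of LA-COCO has $\mathrm{CCV}_T\ge\sqrt T/32$ and $\mathcal E$ fails.*

Constant sequences are i.i.d. So no dimension-free high-probability guarantee for $\mathcal E$ can cover all i.i.d. adversaries.

## 5 Conclusion

Under first-order feedback, the value of a constraint prediction is limited by the cost of checking it. Up to logarithms, the dimension-free cost is $\sqrt{T/k}$ for deterministic learners and $(\eta_TT/k)^{1/3}$ for randomized ones. It is paid in addition to $\eta_T$, until the total reaches $\sqrt T$.

We leave open the exact logarithmic factors, the dependence on the inradius $\rho$ and the rates in moderate dimension. We also do not know whether the cube-root rate is compatible with logarithmic regret when $k=1$.

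## References

Mohammed Abdullah, George Iosifidis, Salah Eddine Elayoubi, and Tijani Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026a.

Mohammed Abdullah, George Iosifidis, Salah Eddine Elayoubi, and Tijani Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026b.

Anonymous. Learning-augmented online convex optimization with adversarial constraints. Manuscript under review, n.d.

Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. Online optimization with gradual variations. *COLT*, 2012.

Abraham Flaxman, Adam Kalai, and Brendan McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

Hengquan Guo, Xin Liu, Honghao Wei, and Lei Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. *NeurIPS*, 2022.

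Jean-Michel Lasry and Pierre-Louis Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

Jordan Lekeufack and Michael I. Jordan. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.

Thodoris Lykouris and Sergei Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM*, 68(4), 2021.

Mehrdad Mahdavi, Rong Jin, and Tianbao Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 13:2503–2528, 2012.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. *COLT*, 2013.

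Dhruv Sarkar, Samrat Mukhopadhyay, and Abhishek Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv preprint, 2025.

Dhruv Sarkar and Abhishek Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.

Abhishek Sinha and Rahul Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

## A Proofs

### A.1 Proof of Lemma 1 (Subgradient stability)

Apply $\langle a',v\rangle\le(\|a'\|^2+\|v\|^2)/2$ to each piece in (2). For $\|v\|\le1$ this gives

$$\hat h_t(z+\gamma v)\le F(z)+\frac\gamma2\|v\|^2. \tag{6}$$

Equality holds at $v=a$, because $a$ is active. Taking $v=0$ gives $\hat h_t(z)\le F(z)\le\hat h_t(q)$.

The point $z+\gamma s$ lies in $\mathcal X$. By the subgradient inequality, (1) and (6),

$$\gamma\langle s,s-a\rangle\le h_t(z+\gamma s)-h_t(q)\le2\varepsilon_t+\frac\gamma2\big(\|s\|^2-\|a\|^2\big).$$

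Rearranging gives $\frac\gamma2\|s-a\|^2\le2\varepsilon_t$. The other bounds follow from (1), $\hat h_t\le2$ and $\|s\|,\|a\|\le1$. ∎

### A.2 Proof of Lemma 2 (One-check inequality)

Since $h_t(u)=0$, every possible draw satisfies

$$h_t(q)\le\langle s,q-u\rangle\le\langle s,z-w\rangle+\gamma+\theta .$$

Lemma 1 and $\gamma\le\theta$ then give $\hat h_t(z)\le\langle s,z-w\rangle+\Delta+2\theta$. Averaging over the draw,

$$\hat h_t(z)\le\langle\bar a+\mathbb Ee,\,z-w\rangle+\mathbb E\Delta+2\theta .$$

Condition (3) gives

$$\langle\bar a-p,z-w\rangle\le m\langle y-z,z-w\rangle\le\frac m2\big(\|y-w\|^2-\|z-w\|^2\big).$$

Nonexpansiveness of the projection gives

$$\langle e,z-w\rangle\le\frac m2\big(\|z-w\|^2-\|y^+-w\|^2\big)+\frac{\|e\|^2}{2m}.$$

Adding the last three displays proves the lemma. It holds for all zeros $u$ of $h_t$ at once, so $u$ may be chosen in hindsight. ∎

### A.3 Proof of Lemma 3 (Budget bound)

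There are $r$ checks per round, and $\gamma=\rho B/T$. By Lemma 1, an alarm implies

$$1<\frac{r\eta_T}n+\frac{4Lr\eta_T}{\gamma n^2}=\frac{\eta_T}B+\frac{4L\eta_TT}{\rho rB^3}.$$

One of the last two terms exceeds $1/2$. Thus $B<2\eta_T$ or $B<2(L\eta_TT/(\rho r))^{1/3}$. In both cases $2B\le B^\star$. ∎

### A.4 Proof of Lemma 4 (Concentration)

We use the Bernstein form of Pinelis (1994, Theorem 3.4). If martingale differences $D_i$ in a Hilbert space satisfy $\|D_i\|\le\kappa$ and $\sum_i\mathbb E_i\|D_i\|^2\le v$ almost surely, then

$$\Pr\Big[\sup_j\Big\|\sum_{i\le j}D_i\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2(v+\kappa x/3)}\Big). \tag{7}$$

Condition on the start of an epoch and number its checks from $1$. Set all increments to zero after the epoch ends. Let $\mathbb E_i$ condition on everything before the $i$th draw, including the current constraint and its oracle.

*Expected scores.* Since $n\ge L$, Lemma 1 gives $0\le S_i\le6/L$. Also $e^{-x}\le1-x/2$ on $[0,1]$. Hence

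$$\exp\Big(\frac L6\sum_{i\le j}\big(\tfrac12\mathbb E_iS_i-S_i\big)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-L}$, all $j$ satisfy $\sum_{i\le j}\mathbb E_iS_i\le2\sum_{i\le j}S_i+12$. On this event, every check $j$ outside the alarm round satisfies

$$\sum_{i\le j}\mathbb E_iS_i\le14. \tag{8}$$

*The martingale term.* Define vectors in $\mathbb R^{d+1}$ by

$$D_i=\big(e_i-\mathbb E_ie_i,\ \langle e_i-\mathbb E_ie_i,z_i\rangle\big)\cdot\mathbf 1\Big\{\sum_{l\le i}\mathbb E_lS_l\le14\Big\}.$$

The indicator and $z_i$ are determined before the $i$th draw, so these are martingale differences. They satisfy

$$\|D_i\|\le4\sqrt2\le6n/L,\qquad\sum_i\mathbb E_i\|D_i\|^2\le28n^2/L .$$

By (7), all their partial sums have norm below $10n$, except with probability $2e^{-100L/96}\le2e^{-L}$.

*Summation.* On both events, the four terms of $\zeta_i(w)$ have the following sums over $I$.

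- The first sums to at most $n$, since $\sum_I\|e_i\|^2\le n^2/L$ and $m\ge n$.
- The second sums to $\langle\sum_ID_i,(w,-1)\rangle\le20\sqrt2\,n\le29n$.
- The third sums to at most $14n$, by (8).
- The fourth sums to at most $2\theta rT=2n$.

The total is at most $46n$. There are at most $\log_2\sqrt T$ epochs, so the failure probability is at most $3T^{-4}\log_2\sqrt T\le T^{-2}$. ∎

### A.5 Proof of Lemma 5 (Certificate)

Let $w=(1-\theta)u$. For any check in round $t$,

$$\ell_t(u)\le\ell_t(w)+\theta\le\hat h_t(z)-\langle p_t,z-w\rangle+\theta .$$

Remove the alarm round from $I$, if present, to obtain $I'$. Sum Lemma 2 over all checks in $I'$. The squared distances telescope and are at most $4$. Since $m=n$, Lemma 4 gives

$$r\sum_{t\in I'}\ell_t(u)\le2n+46n+\theta rT=49rB .$$

The alarm round contributes at most $\hat h_t(u)\le2\le B$. ∎

### A.6 Proof of Lemma 6 (Regret decomposition)

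For this proof only, define $x_{\tau+1}$ by (4) with $\lambda_{\tau+1}=0$. Write $\nabla_t=\nabla f_t(x_t)$. Optimality in (4) gives

$$\langle\nabla_t+\lambda_{t+1}p_{t+1},x_{t+1}-u\rangle\le\frac{A_t}2\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|x_{t+1}-x_t\|^2\big).$$

Adding $\langle\nabla_t,x_t-x_{t+1}\rangle\le\frac1{2A_t}+\frac{A_t}2\|x_{t+1}-x_t\|^2$, we obtain

$$\langle\nabla_t,x_t-u\rangle+\lambda_{t+1}\langle p_{t+1},x_{t+1}-u\rangle\le\frac{A_t}2\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\frac1{2A_t}.$$

Now $\langle p_t,x_t-u\rangle=\hat h_t(x_t)-\ell_t(u)$, and this vanishes at $t=1$. Sum over $t\le\tau$. For $A_t=\sqrt t$, the right side sums to at most $2\sqrt T+\sqrt T$. For $A_t=\alpha t$, strong convexity cancels the distance terms and leaves at most $\ln(eT)/(2\alpha)$. Therefore

$$\mathrm{Regret}_\tau(u)+\sum_{t\le\tau}\lambda_t\big(\hat h_t(x_t)-\ell_t(u)\big)\le R_T. \tag{9}$$

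Fix epoch $j$ and put $W=e^{Q_j/(100B_j)}$. Each increment of the exponent is at most $0.01$, and $e^x-1\le1.01x$ on $[0,0.01]$. Summing over the epoch,

$$\sum_t\lambda_t\hat h_t(x_t)\ge(W-1)/1.01\ge0.99W-1 .$$

Within the epoch, $\lambda_t$ is positive and nondecreasing. It is therefore a nonnegative combination of indicators of suffixes, with total weight at most $W/(100B_j)$. Applying (5) to each suffix gives $\sum_t\lambda_t\ell_t(u)\le W/2$. So the epoch contributes at least $W/4-1$ to the sum in (9). ∎

### A.7 Proof of Theorem 1 (Randomized learners)

Work on the event of Lemma 4, and note that $B^\star=O(U)$.

**Algorithm 1, before the switch.** Lemma 6 gives $\mathrm{Regret}_\tau(u)\le R_T+J$. Since $\mathrm{Regret}_\tau(u)\ge-2T$, it also gives

$$e^{Q_j/(100B_j)}\le4(R_T+J+2T)=O(T).$$

Thus $Q_j=O(B_j\log T)$. The budgets double, so Lemma 3 gives $\sum_jB_j\le2B^\star$. By (1),

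$$\mathrm{CCV}_\tau\le\sum_jQ_j+2\eta_T=O(U\log T). \tag{10}$$

**Algorithm 2, before the switch.** Put $w_t=(1-\theta_t)u$ and $d_t=\|y_t-w_t\|^2\le4$, with $\theta_{\tau+1}=\theta_\tau$. The rescaling at a new epoch multiplies both $y$ and $w$ by the same factor in $[0,1]$, so it cannot increase their distance.

Multiply Lemma 2 by $A_t/m_t$ and add the projection inequality for the cost step. This gives

$$\langle\nabla_t,y_t^+-w_t\rangle+\frac{A_t\hat h_t(z_t)}{m_t}\le\frac{A_t}2(d_t-d_{t+1})+\frac1{2A_t}+\frac{A_t\zeta_t(w_t)}{m_t}. \tag{11}$$

Since $A_t$ is nondecreasing, the first two terms on the right sum to at most $2A_{\tau+1}+\sqrt T/2$.

A single $\zeta_t(w_t)$ is at most $1+8+2+1\le6B$. With Lemma 4, its sum over any interval within an epoch is at most $52B$. Hence the sum of $\zeta_t(w_t)/m_t$ over any interval of rounds is at most $52J/L\le52$. Decomposing $A_t$ into suffix indicators bounds the sum of the last term in (11) by $52A_{\tau+1}$.

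As in Appendix A.6, the update of $A_t$ gives $\sum_tA_t\hat h_t(z_t)/m_t\ge99(A_{\tau+1}-\sqrt T)$. Consequently

$$\sum_{t\le\tau}\langle\nabla_t,y_t^+-w_t\rangle+45A_{\tau+1}\le100\sqrt T. \tag{12}$$

For the regret, use

$$\|x_t-y_t^+\|\le\theta_t+\|e_t\|/m_t,\qquad\|u-w_t\|\le\theta_t,\qquad\sum_t\theta_t\le\min\{\sqrt T,B^\star\}.$$

An epoch has total score at most $1+6/L$. Within it, therefore, $\sum_t\|e_t\|^2/m_t^2\le(1+6/L)/L^3\le1/L$. Summing over epochs and applying Cauchy–Schwarz gives $\sum_{t\le\tau}\|e_t\|/m_t\le\sqrt T$. By convexity and (12), $\mathrm{Regret}_\tau(u)\le103\sqrt T$.

For the violation, each inner product in (12) is at least $-2$, so $A_{\tau+1}=O(T)$. Taking logarithms gives $\sum_t\hat h_t(z_t)/m_t=O(\log T)$. Since $m_t\le LB^\star$ and $h_t(x_t)\le\hat h_t(z_t)+\theta_t+2\varepsilon_t$,

$$\mathrm{CCV}_\tau=O(U\log^2T). \tag{13}$$

**The fallback.** Its regret has the required order. It adds $O(\sqrt T\log T)$ violation to $\mathrm{CCV}_\tau\le\sqrt T\ln T+2$, so the total CCV is always $O(\sqrt T\log T)$.

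If the switch occurs, then $B^\star>\sqrt T$ or $\mathrm{CCV}_\tau>\sqrt T\ln T$. In either case, $\sqrt T\log T$ is at most a constant times the bound in (10), respectively (13). Those bounds therefore also hold for $\mathrm{CCV}_T$. ∎

### A.8 Proof of Theorem 2 (Deterministic learners)

For $k=1$, use the fallback from the start.

For $k\ge2$, run Algorithm 1 with $B_0=\max\{2,\sqrt{T/r}\}$ and a different check. Call the oracle at $y\in\mathcal X$, obtaining $h_t(y)$ and $s$, and set

$$\Delta=(\hat h_t(y)-h_t(y))^+,\qquad S=\Delta/n,\qquad y^+=\Pi_{\mathcal X}\big(y-(s-p_t)/n\big).$$

For $u\in\mathcal X^\star$, we have $\ell_t(y)\le h_t(y)+\Delta\le\langle s,y-u\rangle+\Delta$. Therefore

$$\ell_t(u)\le\langle s-p_t,y-u\rangle+\Delta\le\frac n2\big(\|y-u\|^2-\|y^+-u\|^2\big)+\frac2n+\Delta .$$

Over an interval of checks in one epoch that avoids the alarm round, the right side sums to at most $2n+2rT/n+n$. This is at most $5n$, because $n^2\ge rT$. Dividing by $r$ and adding the alarm round proves (5), so Lemma 6 applies.

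An alarm now implies $B<\eta_T$, so every budget is at most $\max\{B_0,2\eta_T\}$. The arguments for (10) and for the fallback complete the proof. ∎

### A.9 Proof of Theorem 3 (Lower bounds)

Write points as $(\xi,y)\in\mathbb R\times\mathbb R^M$, and let $\xi_t$ be the first coordinate of $x_t$. For nonempty $H\subseteq[M]$, put

$$u_H=\Big(\frac12,\ -\frac{\mathbf 1_H}{2\sqrt{|H|}}\Big)\in\mathbb B .$$

We have $f(u_H)=1/8$ and $f(\xi,y)\ge1/4-\xi/2$. So if $u_H$ is feasible in a constant instance with $\eta_T\le\sqrt T$, tolerance forces

$$\mathbb E\sum_t\xi_t\ge T/8. \tag{14}$$

**Step 1: the term $\eta$.** Let $M\ge T$ and $\varepsilon=\min\{\eta/T,T^{-1/2}\}$. For independent uniform signs $s_t$, take

$$g_t(\xi,y)=|y_t-s_t\varepsilon|,\qquad\hat g_t(\xi,y)=|y_t| .$$

Then $\eta_T\le\eta$. The point with $y_t=s_t\varepsilon$ for $t\le T$, and all other coordinates zero, is feasible. The action in round $t$ is independent of $s_t$, so its expected violation is at least $\varepsilon$. Some fixed sign sequence therefore gives expected CCV at least $\min\{\eta,\sqrt T\}$.

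**Step 2: deterministic learners.** Let $\delta=(kT)^{-1/2}$ and $M\ge256kT$. Let $\hat g$ be the maximum of the *inner* pieces $(\delta\xi+y_j)/2$ and the *outer* pieces $y_j$ and $0$, over $j\in[M]$. It is $1$-Lipschitz and vanishes at the origin.

Run the learner with $g_t=\hat g_t=\hat g$, answering each call with the first active piece in a fixed order. At most $kT$ inner pieces are returned. Let $H$ contain their indices, padded to size $kT$. Delete all inner pieces outside $H$, and call the resulting function $g_H$.

Every answer given is also valid for $g_H$. With a suitable oracle, the learner therefore takes the same actions when the constraint is $g_H$ and the prediction is $\hat g$. The outer pieces ensure $0\le\hat g-g_H\le\delta/2$, so this second instance has $\eta_T\le\sqrt T$. Also $g_H(u_H)=0$. Hence (14) holds for the common action sequence.

On the unit ball, $\max_jy_j\ge-M^{-1/2}$. The first run, whose predictions are exact, thus has

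$$\mathrm{CCV}_T\ge\frac{\delta T}{16}-\frac T{2\sqrt M}\ge\frac1{32}\sqrt{T/k}. \tag{15}$$

**Step 3: randomized learners.** Assume $\eta>0$. We construct an inaccurately predicted constraint for which $u_H$ is feasible, and an accurately predicted one that is hard to distinguish from it. Set

$$\nu=2kT,\qquad\sigma=\min\Big\{\frac15,\Big(\frac{\eta\sqrt\nu}T\Big)^{1/3}\Big\},\qquad\delta=\frac\sigma{\sqrt\nu},\qquad\varepsilon=\sigma^2\delta .$$

Let $K=(\sigma\delta)^{-2}$ and $M\ge(10K\nu)^2$. Let $N(y)$ be the Euclidean norm of the coordinatewise positive part of $y$, and define

$$\psi_j(y)=\max\{\langle v,y\rangle:\ v\ge0,\ \|v\|\le1,\ v_j\ge\sigma\}\le N(y).$$

For $H\subseteq[M]$ of size $\nu$, put

$$\hat g=\tfrac12\max\{\delta\xi+N,\ 2N\},\qquad g_H=\tfrac12\max\Big\{\delta\xi+\max_{j\in H}\psi_j,\ 2N\Big\},\qquad g'_H=\max\{g_H,\ \hat g-\varepsilon\}.$$

All three functions are convex and $1$-Lipschitz, and vanish at the origin. Both instances use the prediction $\hat g$.

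Since $N\le g_H\le\hat g\le N+\delta/2$, the instance $g_H$ has $\eta_T\le\sqrt T$. At $u_H$ we have $N=0$, and $\psi_j\le-\delta/2$ for each $j\in H$. So $u_H$ is feasible for $g_H$, and (14) applies to this instance.

The instance $g'_H$ has $\eta_T\le\varepsilon T\le\eta$.

*Where the constraints agree.* Say that $(\xi,y)$ *exposes* $H$ if $y_j<-\sigma\delta$ for every $j\in H$. We claim that $g_H=g'_H$ at every point that does not expose $H$.

If $N(y)\ge\delta$, then $\hat g=N\le g_H$, and the claim holds. Otherwise, choose $j\in H$ with $y_j\ge-\sigma\delta$. Let $v^0$ be the positive part of $y$ divided by $N(y)$, or $0$ if $N(y)=0$. Form $v$ from $\sqrt{1-\sigma^2}\,v^0$ by raising its $j$th coordinate to $\sigma$ if it is smaller. Then $v$ is admissible for $\psi_j$, and that coordinate rose by at most $\sigma$. Hence

$$\psi_j(y)\ge\sqrt{1-\sigma^2}\,N(y)-\sigma^2\delta\ge N(y)-2\sigma^2\delta .$$

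Thus $g_H\ge\hat g-\varepsilon$, which proves the claim.

Where the two functions agree, every subgradient of $g_H$ is also a subgradient of $g'_H$, because $g'_H\ge g_H$. We let both oracles give the same answer at such points.

*Each call reveals at most one index.* If $y_j\ge y_i$, then $\psi_j(y)\ge\psi_i(y)$. To see this, take $v$ admissible for $\psi_i$. Either it is already admissible for $\psi_j$, or $v_j<\sigma\le v_i$. In the latter case, swapping these two coordinates makes it admissible without decreasing $\langle v,y\rangle$.

Given $(\xi,y)$, let $j$ be the first index in $H$ that maximizes $y_j$. The function $\frac12\max\{\delta\xi+\psi_j,2N\}$ is a minorant of $g_H$ that touches it at this point. The oracle for $g_H$ returns the value and a subgradient of this minorant, chosen by a fixed rule. Its answer depends on $H$ only through $j$.

*Exposure is unlikely.* Fix the learner's random seed. In a run against $g_H$, the location of call $i$ is determined by the preceding $i-1$ indices. Over all $H$, at most

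$$\sum_{i=1}^{kT}M^{i-1}\le M^{\nu/2}$$

distinct points are therefore called. A point of $\mathbb B$ has at most $K$ coordinates below $-\sigma\delta$, so it exposes at most $K^\nu$ sets. For uniformly random $H$, the probability that some call exposes $H$ is at most

$$\frac{M^{\nu/2}K^\nu}{\binom M\nu}\le\Big(\frac{K\nu}{\sqrt M}\Big)^\nu\le\frac1{100}.$$

Outside this event, the runs against $g_H$ and $g'_H$ coincide.

*The violation.* Average over $H$ and the seed. By (14) and $|\xi_t|\le1$, the run against $g'_H$ satisfies

$$\mathbb E\sum_t\xi_t\ge\frac T8-\frac{2T}{100}\ge\frac T{10}.$$

Since $g'_H\ge\delta\xi/2-\varepsilon$ and $\sigma\le1/5$, some fixed $H$ gives

$$\mathbb E\,\mathrm{CCV}_T\ge\frac{\delta T}{20}-\sigma^2\delta T\ge\frac{\delta T}{100}=\frac1{100}\min\Big\{\frac15\sqrt{\frac T{2k}},\ \Big(\frac{\eta T}{2k}\Big)^{1/3}\Big\}. \tag{16}$$

**Step 4: combining the bounds.** If $\eta\le\sqrt{T/k}$, then $\eta\le(\eta T/k)^{1/3}\le\sqrt{T/k}$. So (15) and (16) prove both claims with constant instances; the randomized claim is trivial at $\eta=0$. If $\eta>\sqrt{T/k}$, then also $\eta>(\eta T/k)^{1/3}$, and Step 1 proves both claims. ∎

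### A.10 Proofs of the corollaries

**Corollary 1.** The upper bound is Theorem 2 with $\sqrt{T/k}\le\eta$. For the converse, Theorem 3 and $C\eta<c\sqrt T$ give $c(\eta T/k)^{1/3}\le C\eta$. The last assertion follows by taking $\eta=1$. ∎

**Corollary 2.** Our instances have $G=1$, $D=2$ and $\alpha=1/2$ in the notation of Anonymous (n.d.). Its sub-policy B is deterministic and makes one call per round, at its own action. With $V=128\ln(eT)$ and $Q=\mathrm{CCV}_T$, inequality (30) of that paper implies

$$\tfrac34Q^2+V\,\mathrm{Regret}_T(u)\le2V\ln(eT)+2Q(\eta_T+4).$$

Maximizing over $Q$ gives

$$\mathrm{Regret}_T(u)\le2\ln(eT)+\frac{4(\eta_T+4)^2}{3V}.$$

This is $o(T)$ for $\eta_T\le\sqrt T$, so the policy is tolerant for large $T$. Bound (15) supplies a constant instance with exact predictions and $Q\ge\sqrt T/32$.

On $\mathcal E$, Theorem 1(ii) of that paper gives $Q\le32\ln(eT)+12$ for exact predictions. For large $T$, the event $\mathcal E$ must therefore fail. ∎

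## B Related Work

**Online convex optimization with constraints.** The exponential weighting of violations and our fallback come from Sinha & Vaze (2024). Step 1 of our lower bound follows their use of fresh coordinates. Sarkar et al. (2025) use exponential weighting against comparators with a given violation budget. Our player's analysis is of that kind, but its budget must be learned and certified. Keeping the constraint inside a proximal step, as in (4), appears in Guo et al. (2022).

Sarkar & Sinha (2026) obtain logarithmic regret and CCV for strongly convex costs by projecting onto the intersection of all past feasible sets. Their constants depend on the dimension and their learner sees entire constraints, so Theorem 3 does not conflict with their result.

**Learning-augmented online algorithms.** Requiring good performance under accurate advice together with protection against bad advice follows Lykouris & Vassilvitskii (2021). The prediction model and the target rate $O(\log T+\eta_T)$ come from Anonymous (n.d.). The main algorithm of that paper uses a bounded number of first-order calls per round. Its doubling variant evaluates $\varepsilon_t$ exactly, which requires more than our oracle provides. For learners that see $g_t$ in full, only the $\min\{\eta,\sqrt T\}$ part of our lower bound applies.

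**Optimistic methods and oracle complexity.** The two-step update in a check is based on optimistic mirror descent (Chiang et al., 2012; Rakhlin & Sridharan, 2013). Lekeufack & Jordan (2024) apply optimism to adversarial constraints under a Lipschitz condition on the predicted gradient of $g_t^+$. They note that this condition generally fails even when $g_t$ is known. Abdullah et al. (2026a,b) treat memory and dynamic comparators.

The guarantees in these three constrained papers depend on gradient errors along the played sequence. Exact knowledge of a nonsmooth function does not make such errors vanish, because it does not determine which subgradient the oracle returns. Lemma 1 supplies the missing control at the sampled points.

The function $F$ is the sup-convolution used by Lasry & Lions (1986), and the shrunken action set follows Flaxman et al. (2005). Steps 2 and 3 of the lower bound build on the maximum-of-coordinates construction of Nemirovski & Yudin (1983). In Step 3, each hidden coordinate is placed inside a Euclidean norm, so that a slope change of order $\sigma$ needs only a relative value change of order $\sigma^2$. This quadratic relation matches Lemma 1, and it is why the upper and lower bounds meet at the cube root.
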